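# Gaussian Process Prediction from Design-Based Subsamples: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** He and Hung (2022) built two predictive distributions for Gaussian process models from Latin hypercube block subsamples. Their main theorem, derived from a third-order expansion, asserts unbiasedness, an ordering of the two predictive variances, and a formula for each variance. We give a short proof that needs no expansion. Unbiasedness and the ordering hold exactly at every sample size. The variance formulas are treated under explicit increasing-domain conditions: separated inputs, a bounded prediction point, decaying correlations, eigenvalue bounds, consistent subsample estimators and, for one formula, weak correlation between blocks or a vanishing sampling fraction. Under these conditions, one formula holds as published and the other needs an additional squared term. When the full-data estimator is also consistent, we determine exactly when that term is negligible. An example shows that it cannot be omitted in general.

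*Key words and phrases:* Bootstrap prediction; Computer experiment; Kriging; Latin hypercube design; Predictive variance; Unbiasedness.

## 1. Introduction

An expensive computer experiment is commonly emulated by a Gaussian process (GP) model (Santner, Williams and Notz (2003)). Two difficulties arise. Fitting the model takes time cubic in the number of runs, and the plug-in predictive variance ignores the error in the estimated parameters.

Subsampling has been used against both. Liu and Hung (2015) proposed selecting blocks of data by a Latin hypercube design (LHD), and Zhao, Amemiya and Hung (2018) studied the resulting estimators. He and Hung (2022) combined the subsample fits into two predictive distributions. We take their Theorem 2, on the means and variances of these distributions, as their main theorem. They base it on a third-order expansion (their Theorem 1) of the kind developed by Fushiki, Komaki and Aihara (2005). We know of no other proof.

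In this paper, that expansion is avoided, along with all derivatives of the likelihood, information matrices and convergence rates. Unbiasedness follows by changing the sign of the Gaussian error. The variance statements follow from the variance of a mixture, the probability of selecting a single block, and one continuity lemma, which we prove in full.

The tools have earlier sources. The sign change is due to Kackar and Harville (1981). The lemma uses the diagonal conjugation of Combes and Thomas (1973); see Jaffard (1990) for related results on the decay of inverse matrices. Bachoc (2014) studied the effect of estimated parameters on increasing-domain prediction. Bachoc et al. (2017) showed, for other aggregation rules, that combining kriging submodels can give inconsistent predictors.

Our statement differs from the published one in two respects. First, the published formula for the mixture variance omits a term and is false in general under our conditions. We prove the corrected formula and characterize when the two agree. Second, the regularity conditions and proofs of He and Hung (2022) are in a supplement that was not available to us. We keep the increasing-domain framework and the consistency assumption of their main text, and state the remaining conditions ourselves. We do not claim that their conditions imply ours. Unbiasedness and the variance ordering need none of these conditions.

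Section 2 sets out the model and the predictors. Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. The proofs are in the Appendices.

## 2. Prediction from design-based subsamples

### 2.1 The Gaussian process model

Let $Y(x)=x^T\beta+Z(x)$ for $x\in\mathbb R^d$, where $Z$ is a centered stationary GP with covariance function $\sigma^2\psi(h;\theta)$. Write $\phi=(\theta,\beta,\sigma^2)$, with true value $\phi_0$ and $\sigma_0^2>0$. We observe $Y$ at $x_1,\dots,x_n$ and predict at $x=x_{n+1}$.

Throughout, $A$ denotes either the full index set $F=\{1,\dots,n\}$ or a subsample, and $n_A$ is its size. Let $X_A$, $y_A$, $Z_A$ and $R_A(\theta)$ be the corresponding input matrix, responses, errors and correlation matrix. Put
$$\gamma_A(\theta)=(\psi(x_j-x;\theta))_{j\in A},\qquad w_A(\theta)=R_A(\theta)^{-1}\gamma_A(\theta).$$
The kriging mean and variance are
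$$\mu_A(\phi)=x^T\beta+w_A(\theta)^T(y_A-X_A\beta),\qquad v_A(\phi)=\sigma^2\{1-\gamma_A(\theta)^Tw_A(\theta)\}.\tag{2.1}$$

For given $\theta$, let
$$\hat\beta_A(\theta)=(X_A^TR_A^{-1}X_A)^{-1}X_A^TR_A^{-1}y_A,\qquad \hat\sigma_A^2(\theta)=e_A^TR_A^{-1}e_A/n_A,$$
where $e_A=y_A-X_A\hat\beta_A(\theta)$. The maximum likelihood estimator $\hat\phi_A=(\hat\theta_A,\hat\beta_A,\hat\sigma_A^2)$ evaluates these at the minimizer $\hat\theta_A$ of
$$n_A\log\hat\sigma_A^2(\theta)+\log\det R_A(\theta),\qquad\theta\in T.\tag{2.2}$$

So that the estimators exist almost surely, we always assume that $T$ is compact and contains $\theta_0$, that $\psi$ is continuous in $\theta$, that $R_F(\theta)$ is positive definite, and that $X_A$ has rank $d<n_A$. Ties in (2.2) are broken lexicographically. The plug-in predictor is $\hat\mu=\mu_F(\hat\phi_F)$.

### 2.2 LHD-based subsamples

Partition the input region $[0,l]^d$ into $m^d$ equal cubes, called blocks, indexed by $i\in\{0,\dots,m-1\}^d$. Independently of the data, draw independent uniform permutations $\pi_2,\dots,\pi_d$ of $\{0,\dots,m-1\}$. The subsample $S$ consists of the observations in the $m$ blocks $(k,\pi_2(k),\dots,\pi_d(k))$.

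Expectation over $S$, given the data, is $E^*=(m!)^{1-d}\sum_\pi$. The only feature of this design that we use is that each block is selected with probability
$$p=m^{1-d}.$$
The blocks need not contain equal numbers of observations.

### 2.3 The two predictive distributions

Both constructions are due to He and Hung (2022).

**Definition 1** (Direct density). The predictive distribution is the mixture, over $S$, of the normal laws $N(\mu_S(\hat\phi_S),v_S(\hat\phi_S))$. Its variance is denoted by $\sigma_1^{2*}$.

**Definition 2** (Normal approximation). The predictive distribution is $N(\mu^*,\sigma_2^{2*})$, where
$$\mu^*=E^*\mu_S(\hat\phi_S),\qquad \sigma_2^{2*}=E^*v_S(\hat\phi_S).$$

The two distributions have the same mean $\mu^*$.

## 3. Theoretical properties and comparisons

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c$ and $C$ do not depend on $n$, $A$ or $\theta$, and $C$ may change from line to line. Limits are taken as $n\to\infty$, with $d$ and $\phi_0$ fixed. The design, $l$ and $m$ may depend on $n$. Unstarred probabilities and expectations refer jointly to the data and $S$.

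Let $R_{i,i}$ and $\gamma_i$ be the parts of $R_F$ and $\gamma_F$ belonging to block $i$. Let $D$ be the block-diagonal matrix formed from the $R_{i,i}$, and put $\epsilon_n=\sup_\theta\|R_F(\theta)-D(\theta)\|$. The asymptotic statements use the following conditions.

* **(C1)** The inputs $x_1,\dots,x_n$ are at mutual distance at least $c$, and $|x|\le C$. The set $T$ is convex, and $\psi$ is continuously differentiable in $\theta$, with
$$|\psi(h;\theta)|+|\nabla_\theta\psi(h;\theta)|\le C(1+|h|)^{-2d-2}.$$
* **(C2)** $R_F(\theta)\succeq cI$, and $X_A^TX_A\succeq c\,n_AI$ for every $A$.
* **(C3)** $\hat\phi_S-\hat\phi_F\to0$ in probability.
* **(C4)** $p\,\epsilon_n\to0$.

The decay in (C1) holds for exponential, Gaussian and fixed-smoothness Matérn correlations whose range parameters lie in a compact subset of $(0,\infty)$. Bachoc and Furrer (2016) give spectral conditions for the first bound in (C2). The second bound holds, for example, if the inputs in each block have empirical covariance matrix at least $cI$. Condition (C3) is the consistency assumption of He and Hung (2022, Section 3). Under (C1), $\epsilon_n$ is bounded, so (C4) holds if either $\epsilon_n\to0$ or $m^{d-1}\to\infty$.

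**Theorem 1.**

*(i) For every $n$, and without (C1)–(C4),*
$$E\mu^*=E\hat\mu=x^T\beta_0,\qquad P(\sigma_1^{2*}\ge\sigma_2^{2*})=1.$$

*(ii) Under (C1)–(C3),*
$$\sigma_1^{2*}=\sigma_2^{2*}+\frac1{(m!)^{d-1}}\sum_\pi\{\mu_S(\hat\phi_F)-\hat\mu\}^2-(\mu^*-\hat\mu)^2+o_p(1).\tag{3.1}$$

*(iii) Under (C1)–(C4),*
$$\sigma_2^{2*}=\hat\sigma_F^2\Big\{1-\frac1{m^{d-1}}\sum_i\gamma_i(\hat\theta_F)^TR_{i,i}(\hat\theta_F)^{-1}\gamma_i(\hat\theta_F)\Big\}+o_p(1).\tag{3.2}$$

Theorem 2 of He and Hung (2022) makes four assertions. The first two are $E(\hat\mu-\mu^*)\to0$ and $P(\sigma_1^{2*}\ge\sigma_2^{2*})\to1$, both of which part (i) makes exact. The third is (3.2). The fourth is
$$\sigma_1^{2*}=\sigma_2^{2*}+\frac1{(m!)^{d-1}}\sum_\pi\{\mu_S(\hat\phi_F)-\hat\mu\}^2+o_p(1).\tag{3.3}$$

By part (ii), formula (3.3) is correct under (C1)–(C3) if its left side is read as the second moment of the mixture about $\hat\mu$. For the variance of the mixture, it requires $\mu^*-\hat\mu\to0$ in probability, which does not follow from $E(\mu^*-\hat\mu)=0$. The next theorem determines when this happens. It is not needed for Theorem 1.

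Put
$$q_n=\gamma_F(\theta_0)^Tw_F(\theta_0),\qquad \xi_n=w_F(\theta_0)^TZ_F\sim N(0,\sigma_0^2q_n).$$

**Theorem 2.** *Assume (C1)–(C4) and $\hat\phi_F\to\phi_0$ in probability. Then*
$$\mu^*-\hat\mu=-(1-p)\xi_n+o_p(1),\qquad \sigma_2^{2*}-v_F(\hat\phi_F)=\sigma_0^2(1-p)q_n+o_p(1).\tag{3.4}$$
*In particular, when $m,d\ge2$, formula (3.3) holds if and only if $q_n\to0$.*

By the Cauchy–Schwarz inequality, $q_n\ge\max_j\psi(x_j-x;\theta_0)^2$. In this setting, therefore, (3.3) holds only if the new response is asymptotically uncorrelated with every observation. If instead $\liminf q_n>0$ and $m,d\ge2$, then (3.4) shows that both predictive variances exceed the plug-in variance with probability tending to one. This recovers, in that case, the comparison in Theorem 3 of He and Hung (2022).

## 4. An example

The following example satisfies all the hypotheses of Theorem 2 and violates (3.3). Its blocks are independent, equally filled and of growing size, and all parameters are estimated.

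Take $d=2$, let $k\to\infty$ through integers $k\ge2$, and let $m\ge2$ be fixed or growing. In $[0,3mk]^2$, use the pairs of inputs
$$(3a+1,3b+1),\quad(3a+2,3b+1),\qquad a,b\in\{0,\dots,mk-1\}.$$
Let $x=(3/2,1)$, $T=[1/4,3/4]$, $\theta_0=1/2$, and
$$\psi(h;\theta)=\theta^{|h_1|+|h_2|}(1-|h_1|/2)_+(1-|h_2|/2)_+.$$
This is a product of exponential and triangular correlation functions.

The correlation is $\theta/2$ within a pair and zero between pairs, and each block contains $k^2$ whole pairs. Thus $\epsilon_n=0$ and
$$R_A(\theta)=(1+\theta/2)P_++(1-\theta/2)P_-,$$
where $P_\pm$ are the orthogonal projections onto pair sums and pair differences. Each block is a product grid with empirical covariance matrix at least $I$. Hence (C1), (C2) and (C4) hold.

For consistency, let $H$ be the orthogonal projection onto the columns of $X_A$. Writing $\delta=\hat\beta_A(\theta)-\beta_0$, we have, for all $\theta$,
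$$\delta^TX_A^TR_A^{-1}X_A\delta\le C|HR_A^{-1}Z_A|^2\le C(|HP_+Z_A|^2+|HP_-Z_A|^2).$$
The right side has bounded expectation because $H$ has rank two. So $\hat\beta_A\to\beta_0$ in probability. Identity (A.3) below and the law of large numbers for $|P_\pm Z_A|^2$ give, in probability and uniformly in $\theta$,
$$\hat\sigma_A^2(\theta)\to\sigma_0^2\,\frac{r_++r_-}{2},\qquad r_\pm=\frac{2\pm\theta_0}{2\pm\theta}.$$
After division by $n_A$, the criterion (2.2) therefore converges uniformly to a constant plus
$$\log\frac{r_++r_-}{2\sqrt{r_+r_-}}.$$
This continuous function is minimized only where $r_+=r_-$, that is, at $\theta_0$. None of these bounds depends on which subsample is drawn. Thus $\hat\phi_F$ and $\hat\phi_S$ both converge to $\phi_0$ in probability, and (C3) holds.

Only the first pair is correlated with $Y(x)$, and $q_n=9\theta_0/(8+4\theta_0)=9/20$. By Theorem 2, formula (3.3) fails.

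The discrepancy can also be seen directly. At the true parameters, $\mu_S-x^T\beta_0$ equals $\xi_n$ if the first block is selected, and is zero otherwise. Its variance over $S$ is $p(1-p)\xi_n^2$, whereas the average in (3.3) is $(1-p)\xi_n^2$.

## 5. Conclusion

Unbiasedness and the variance ordering of the LHD-based predictors are finite-sample facts. Under (C1)–(C4), the variance formulas need only continuity of kriging in its parameters and the selection probability of one block. The formula for the mixture variance must in general include the term $-(\mu^*-\hat\mu)^2$.

The proofs apply unchanged to any data-independent design that selects every block with the same probability $p$, with $E^*$ and $p$ in place of the permutation average and $m^{1-d}$. The variance formulas under fixed-domain asymptotics, where (C1) fails, are not addressed here.

## Appendix A. Continuity in the parameters

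**Lemma 1.** *Assume (C1) and (C2). Let $A$ be $F$ or $S$, and let each of $\phi,\phi'$ be one of $\hat\phi_S$, $\hat\phi_F$ and $\phi_0$. Then $\mu_A(\phi)$ is bounded in $L^2$. If $\phi-\phi'\to0$ in probability, then $\mu_A(\phi)-\mu_A(\phi')$ and $v_A(\phi)-v_A(\phi')$ tend to zero in $L^2$.*

*Proof.* The balls of radius $c/2$ about the inputs are disjoint, so comparison with an integral gives
$$\sup_z\sum_{j=1}^n(1+|x_j-z|)^{-d-1}\le C.\tag{A.1}$$
The norm of a matrix is at most its largest absolute row or column sum. Hence a matrix with entries bounded by $a(1+|x_j-x_k|)^{-d-1}$ has norm at most $Ca$. In particular, $\|R_F\|$ and $\epsilon_n$ are bounded. By (A.1), so is $|\gamma_F|$.

For $0<t\le1$, put $\omega_j=(1+t|x_j-x|)^{d+1}$ and $W=\mathrm{diag}(\omega_j)_{j\in A}$. With $r=|x_j-x_k|$, the triangle inequality and the binomial theorem give
$$|\omega_j/\omega_k-1|\le(1+tr)^{d+1}-1\le t(1+r)^{d+1}.$$
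So $M=WR_AW^{-1}$ satisfies $\|M-R_A\|\le Ct$, with $C$ independent of $t$. Fix $t$ so that this is at most $c/2$. Then $\|M^{-1}\|\le2/c$ by (C2).

Let $\partial$ be any partial derivative in $\theta$. By (C1) and (A.1), the norms of $\partial M$, $W\gamma_A$ and $W\partial\gamma_A$ are bounded. Therefore both
$$u:=Ww_A=M^{-1}W\gamma_A\qquad\text{and}\qquad\partial u=M^{-1}\{W\partial\gamma_A-(\partial M)u\}$$
are bounded.

Now (2.1) reads
$$\mu_A(\phi)=x^T\beta+u^TW^{-1}\{Z_A-X_A(\beta-\beta_0)\},\qquad v_A(\phi)=\sigma^2(1-u^TW^{-1}\gamma_A).$$
Here
$$\|W^{-1}X_A\|^2\le C\sum_j(1+|x_j-x|)^{-2d}\le C,\qquad |W^{-1}Z_A|\le\zeta:=\sum_{j=1}^n\frac{|Z(x_j)|}{\omega_j}.$$
Thus, with $L=C(1+\zeta+|\phi-\phi_0|)$,
$$|\mu_A(\phi)|\le L,\qquad|\mu_A(\phi)-\mu_A(\phi')|+|v_A(\phi)-v_A(\phi')|\le L|\phi-\phi'|.\tag{A.2}$$

It remains to bound moments. For every $\theta$, with $\delta=\hat\beta_A(\theta)-\beta_0$, the Pythagorean identity for generalized least squares is
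$$\delta^TX_A^TR_A^{-1}X_A\delta+n_A\hat\sigma_A^2(\theta)=Z_A^TR_A^{-1}Z_A.\tag{A.3}$$
With (C2) and $\|R_A\|\le C$, this yields
$$|\hat\beta_A-\beta_0|^2+\hat\sigma_A^2\le C|Z_A|^2/n_A.$$
By Minkowski's inequality, applied conditionally on $S$, both $\zeta$ and $|Z_A|^2/n_A$ are bounded in every $L^s$ with $s<\infty$. Since $T$ is compact, so are $\phi$, $\phi'$ and $L$. Convergence of $\phi-\phi'$ to zero in probability therefore implies convergence in $L^4$. The lemma follows from (A.2) and the Cauchy–Schwarz inequality. ∎

## Appendix B. Proof of Theorem 1

**(i)** For fixed $\theta$, both $\hat\beta_A(\theta)-\beta_0$ and $e_A$ are linear in $Z_A$. Replacing $Z$ by $-Z$ thus leaves the criterion (2.2), and hence $\hat\theta_A$, unchanged. By the same linearity,
$$\mu_A(\hat\phi_A)-x^T\beta_0=\lambda_A(\hat\theta_A)^TZ_A$$
for a nonrandom continuous function $\lambda_A$ on the compact set $T$. The right side is integrable and odd in $Z$, so its mean is zero. Taking $A=F$, and then averaging over subsamples, gives $E\hat\mu=E\mu^*=x^T\beta_0$.

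The variance of the mixture in Definition 1 is
$$\sigma_1^{2*}=\sigma_2^{2*}+E^*\{\mu_S(\hat\phi_S)-\mu^*\}^2\ge\sigma_2^{2*}.\tag{B.1}$$

**(ii)** Put $a=\mu_S(\hat\phi_S)-\hat\mu$ and $b=\mu_S(\hat\phi_F)-\hat\mu$. Since $E^*a=\mu^*-\hat\mu$, identity (B.1) says
$$\sigma_1^{2*}=\sigma_2^{2*}+E^*a^2-(\mu^*-\hat\mu)^2.$$
By Lemma 1 and (C3),
$$E|E^*a^2-E^*b^2|\le\|a-b\|_{L^2}\|a+b\|_{L^2}\to0.$$
This proves (3.1).

**(iii)** Extend $w_S$ by zeros to a vector in $\mathbb R^n$. By Lemma 1 and (C3),
$$\sigma_2^{2*}=E^*v_S(\hat\phi_F)+o_p(1)=\hat\sigma_F^2\{1-\gamma_F(\hat\theta_F)^TE^*w_S(\hat\theta_F)\}+o_p(1).\tag{B.2}$$

Let $D_A$ be the restriction of $D$ to $A$. Both $R_A$ and $D_A$ are at least $cI$, so
$$\|R_A^{-1}-D_A^{-1}\|=\|R_A^{-1}(D_A-R_A)D_A^{-1}\|\le\epsilon_n/c^2.\tag{B.3}$$
Each block is selected with probability $p$. Hence, for any $z\in\mathbb R^n$,
$$E^*z_S^TD_S^{-1}\gamma_S=p\,z^TD^{-1}\gamma_F,\qquad E^*|z_S||\gamma_S|\le(E^*|z_S|^2\,E^*|\gamma_S|^2)^{1/2}=p|z||\gamma_F|.$$
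Combining these with (B.3) and taking the supremum over unit vectors $z$ gives
$$\sup_\theta|E^*w_S-pD^{-1}\gamma_F|\le Cp\,\epsilon_n\to0.\tag{B.4}$$
Substitute (B.4) into (B.2). Since $|\gamma_F|\le C$, $\hat\sigma_F^2=O_p(1)$ by (A.3), and $\gamma_F^TD^{-1}\gamma_F=\sum_i\gamma_i^TR_{i,i}^{-1}\gamma_i$, we obtain (3.2). ∎

## Appendix C. Proof of Theorem 2

By Lemma 1, every estimator may be replaced by $\phi_0$ at a cost of $o_p(1)$. With all vectors evaluated at $\theta_0$, this gives
$$\mu^*-\hat\mu=(E^*w_S-w_F)^TZ_F+o_p(1),$$
$$\sigma_2^{2*}-v_F(\hat\phi_F)=\sigma_0^2\gamma_F^T(w_F-E^*w_S)+o_p(1).$$
By (B.4), and (B.3) with $A=F$, the nonrandom vector $\rho=E^*w_S-pw_F$ satisfies $|\rho|\le Cp\,\epsilon_n\to0$. Hence $\gamma_F^T\rho\to0$ and $E(\rho^TZ_F)^2\le C|\rho|^2\to0$. This proves (3.4).

Comparing (3.1) with (3.3), we see that (3.3) holds exactly when $(1-p)\xi_n\to0$ in probability. For $m,d\ge2$ we have $1-p\ge1/2$. Since $\xi_n\sim N(0,\sigma_0^2q_n)$, the condition is equivalent to $q_n\to0$. ∎
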